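# Sorting Is Optimal for Sparse Relevance: The Approximation Threshold of Mean Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean average precision (MAP) is a standard metric for retrieval and multilabel ranking. When the relevance labels are dependent, its Bayes rule is NP-hard to compute, which raises the question of what fraction of the optimal MAP an efficient method can guarantee. We determine this fraction for queries with at most $s$ relevant items, for every fixed $s$. Sorting the items by normalized relevance probabilities attains $2/(s+1)$ of the Bayes MAP. Under the Small-Set Expansion Hypothesis, attaining any larger constant fraction is NP-hard, even when the label distribution is known exactly. The same threshold holds for polynomial-time learning from samples. If the number of relevant items is unrestricted, no constant fraction is attainable under this hypothesis. For that case we develop a polynomial-time decoder for $d$ items with approximation ratio $O(\log d/\log\log d)$, whereas sorting can lose a factor $\Omega(\log d)$.

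## 1 Introduction

Ranking a collection of items by relevance is a basic task in document retrieval, recommendation and multilabel prediction. An instance consists of a query $X$ and an unobserved set $Y\subseteq[d]=\{1,\dots,d\}$ of relevant items. A *ranking* is a permutation $\sigma$ of $[d]$, where $\sigma(i)$ is the position of item $i$. A *ranker* assigns a ranking $\sigma_x$ to each query $x$.

Suppose that $|Y|=m$ and that the relevant items occupy positions $r_1<\dots<r_m$. Average precision and its mean are

$$
\mathrm{AP}(\sigma,Y)=\frac1m\sum_{\ell=1}^m\frac{\ell}{r_\ell},
\qquad
\mathrm{MAP}(\sigma)=\mathbb E\,\mathrm{AP}(\sigma_X,Y), \tag{1}
$$

with $\mathrm{AP}(\sigma,\emptyset)=0$. We write $\mathrm{MAP}^*$ for the maximum over all rankers.

The numerator $\ell$ in (1) rewards placing together items that tend to be relevant together. The optimal ranker therefore depends on the correlations between labels. We ask how much of this reward can be collected in polynomial time.

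### 1.1 Existing methods

**Score-based methods** estimate one number per item and sort, in line with the probability ranking principle (Robertson, 1977). They are fast, but no convex surrogate of this form is calibrated for MAP (Calauzènes et al., 2012). Ramaswamy et al. (2013) proposed sorting by $\mathbb E[\mathbf 1(i\in Y)/|Y|\mid X]$ and proved that this rule is calibrated on a restricted family of distributions.

**Calibrated surrogates** estimate one number per pair of items. Ramaswamy et al. (2013) constructed a calibrated least-squares surrogate of dimension $d(d+1)/2$. Quadratic dimension is necessary (Ramaswamy and Agarwal, 2016), and learning rates were derived by Nowak-Vila et al. (2019). Turning the estimates into a ranking is a quadratic assignment problem, which Ramaswamy et al. (2013) conjectured to be NP-hard. A recent preprint proves the hardness of exact decoding by a reduction from optimal linear arrangement (arXiv:2612.24073, Proposition 3.1).

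Thus one family of methods is efficient and inconsistent, and the other is consistent and intractable. Hardness of exact decoding leaves open whether the pairwise estimates could be decoded to within, say, 99% of the optimum. To our knowledge, the multiplicative approximability of MAP has not been determined even for two relevant items per query.

### 1.2 Our contribution

1. For every fixed $s\ge2$, the best polynomial-time approximation ratio for queries with at most $s$ relevant items is exactly $(s+1)/2$, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm P\ne\mathrm{NP}$. The sorting rule of Ramaswamy et al. (2013) attains it (Theorem 3). The matching lower bound, Theorem 9, is our main result.
2. For arbitrary label distributions we give a deterministic polynomial-time decoder with ratio $O(\log d/\log\log d)$ (Theorem 8). This result is unconditional. Theorem 9 rules out a constant ratio.
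3. The threshold extends to learning from samples (Corollary 10). We also find the threshold for every metric obtained from (1) by replacing the numerators with a nonnegative nondecreasing sequence (Theorem 11).

All proofs are in Appendix B. Throughout, $\log$ has base two and $H_n=\sum_{k=1}^n1/k$.

## 2 Ranking by sorting

### 2.1 Bayes ranking rule

Let $\mathbf 1_S$ be the indicator vector of a set $S$. With the convention $0/0=0$, define

$$
U(x)=\mathbb E\Big[\frac{\mathbf 1_Y\mathbf 1_Y^\top}{|Y|}\,\Big|\,X=x\Big],
\qquad u_i(x)=U_{ii}(x).
$$

Call a matrix *admissible* if it is symmetric, positive semidefinite and entrywise nonnegative. The matrix $U(x)$ is admissible. So is every estimate that averages the observed matrices $\mathbf 1_Y\mathbf 1_Y^\top/|Y|$ with nonnegative weights. For admissible $U$, put

$$
V=\tfrac12(U+\operatorname{diag}U),\qquad Q(S)=\mathbf 1_S^\top V\mathbf 1_S .
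$$

Since $V$ is admissible, $Q$ is monotone, and for disjoint $S$ and $T$,

$$
Q(S)+Q(T)\le Q(S\cup T),\qquad
\sqrt{Q(S\cup T)}\le\sqrt{Q(S)}+\sqrt{Q(T)}. \tag{2}
$$

We call $|S|$ the *volume* and $Q(S)/|S|$ the *density* of $S$. For a ranking $\sigma$, let $S_k=\{i:\sigma(i)\le k\}$, so that $S_k=[d]$ for $k\ge d$. Let $w_k=1/(k(k+1))$.

**Lemma 1 (Volume representation).** For $U=U(x)$, the conditional expectation of $\mathrm{AP}(\sigma,Y)$ given $X=x$ equals

$$
F_U(\sigma):=\sum_{i\le j}\frac{U_{ij}}{\max(\sigma(i),\sigma(j))}=\sum_{k\ge1}w_k\,Q(S_k). \tag{3}
$$

The second equality holds for every admissible $U$.

The first expression is the one used by Ramaswamy et al. (2013). The second separates the objective by the volume of the predicted set. Fixing the volume is the device behind the exact Bayes rules for the F-measure and Dice metrics (Dembczyński et al., 2011; Dai and Li, 2023), where it leaves an additive objective. For MAP it leaves a densest-subgraph problem at each volume.

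The Bayes ranker maximizes (3) separately for each query, which leads to the following definition.

**Definition 2 (Approximation ratio).** A *decoder* receives a label distribution, given as a list of sets with rational probabilities, and outputs a ranking $\widehat\sigma$. It has *ratio* $\kappa\ge1$ on a class of distributions if $F_U(\widehat\sigma)\ge\kappa^{-1}\max_\sigma F_U(\sigma)$ for every distribution in the class.

Our algorithms use only $U$. Our lower bounds allow the decoder to read the entire list.

### 2.2 The plug-in rule

The sorting rule has two steps.

**Step 1 (Score estimation).** Fit $\widehat u(x)\in\mathbb R^d$ by least-squares regression of $\mathbf 1_Y/|Y|$ on $X$.

**Step 2 (Ranking).** For a new query $x$, list the items in decreasing order of $\widehat u_i(x)$, breaking ties arbitrarily.

**Theorem 3 (Guarantee for sorting).** Suppose that $|Y|\le s$ almost surely. For any score function $\widehat u$, the ranker $\widehat\sigma$ of Step 2 satisfies

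$$
\mathrm{MAP}(\widehat\sigma)\ \ge\ \frac{2}{s+1}\,\mathrm{MAP}^*-\frac{\pi}{\sqrt3}\,\mathbb E\|\widehat u(X)-u(X)\|_2 .
$$

In particular, sorting by $u$ is a decoder with ratio $(s+1)/2$.

The last expectation is at most the square root of the excess least-squares risk in Step 1.

**Remark 4 (Tightness for sorting).** Split $d=ns$ items into $n$ blocks of size $s$, and let $Y$ be a uniformly random block. All scores are equal. Listing the blocks one after another gives MAP at least $(s+1)H_n/(2sn)$. Placing the $\ell$-th item of block $p$ at position $(\ell-1)n+p$ gives that block AP at most $1/(sp)+2/n$. An arbitrarily small mass on singletons forces the sorting rule to use the second order. Its worst-case ratio is therefore at least

$$
\frac{s+1}{2}\cdot\frac{H_n}{H_n+2s}.
$$

This tends to $(s+1)/2$ as $n\to\infty$. For $n=s$ it is at least $H_s/6=\Omega(\log d)$.

In this example the blocks can be read directly from $U$, so one might expect a better decoder to exist. Section 3 gives one when $s$ is large compared with $\log d/\log\log d$. Section 4 shows that, under SSEH, there is none for fixed $s$.

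## 3 Multiscale decoding

In this section $U\neq0$ is any admissible rational matrix and $d\ge4$. Set

$$
L=\lceil\log d\rceil,\qquad t=\lceil 8L/\log L\rceil,\qquad
\rho=\max_{S\ne\emptyset}\frac{Q(S)}{|S|},\qquad
\rho_b=2^{-b}\max_{|S|\le2^b}Q(S)\quad(0\le b\le L).
$$

Clearly $\rho_b\le\rho$. Minimum-cut computations find a set of density $\rho$ in polynomial time. They also maximize $Q(D)-\lambda|D|$ over the subsets $D$ of any given set (Picard and Queyranne, 1982; Goldberg, 1984).

### 3.1 Reduction to dyadic volumes

Up to a constant factor, the volumes in (3) can be treated separately. The argument is the doubling technique familiar from latency problems (Blum et al., 1994).

**Lemma 5.** (i) Every ranking satisfies $F_U(\sigma)\le2\sum_{b=0}^L\rho_b$.

(ii) Let $T_0,\dots,T_L$ be sets with $|T_b|\le2^b$. List the items of $T_0,T_1,\dots,T_L$ in this order, omitting repetitions, and then list the remaining items. This ranking satisfies $F_U(\sigma)\ge\frac14\sum_{b=0}^L2^{-b}Q(T_b)$.

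Placing a densest set first already gives ratio $O(L)$. To improve on this, we must find dense sets at many different volumes.

### 3.2 Finding small dense sets

Random walks find small dense sets when the row sums of $V$ are comparable to the target density. Here the row sums may be far larger. The next lemma uses positive semidefiniteness to remove this obstacle.

**Lemma 6 (Degree reduction).** Let $W\subseteq[d]$, let $R,\alpha>0$ be rational, and suppose that $Q(S)\le R|S|$ for all $S\subseteq W$. One can compute in polynomial time a symmetric matrix $M$ indexed by $W$ such that $0\le M_{ij}\le V_{ij}$, all row sums of $M$ are at most $R^2/\alpha$, and

$$
\mathbf 1_S^\top M\mathbf 1_S\ge Q(S)-\alpha|S|/2\qquad\text{for all }S\subseteq W.
$$

We apply to $M$ the trace and random-walk argument of Arora et al. (2015); see also Kwok and Lau (2012).

**Lemma 7 (Local search).** Let $k\ge1$ be an integer, and let $\alpha>0$ and $K\ge1$ be rational. Suppose that $Q(S)\le K\alpha|S|$ for all $S\subseteq W$. There is a polynomial-time procedure $\mathrm{Find}(W,k,\alpha,K)$ that does one of the following.

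- It returns a nonempty $T\subseteq W$ with
$$
|T|\le k(2K)^{5t},\qquad Q(T)\ge\frac{\alpha|T|}{(2K)^8L^{1/4}}. \tag{4}
$$
- It reports, correctly, that $Q(S)\le\alpha|S|$ for all $S\subseteq W$ with $|S|\le k$.

### 3.3 The algorithm

The sets returned by Find are much less dense than the target. If there are many of them, their unions still contribute at enough volumes to give a good ranking. If there are few, their union is a small set that retains much of the value of an optimal set of volume $k$, and we continue the search inside it.

**Algorithm 1.**

**Step 1 (Initialization).** Let the family $\mathcal C$ consist of $\emptyset$ and a set of density $\rho$. Let $j_0$ be the least integer with $4^{j_0}>2\log L$.

**Step 2 (Candidate sets).** Perform one *run* for every $b\in\{0,\dots,L\}$ and every $a=\rho2^{-i}$, where $i\ge0$ is an integer with $2^i\le2\log L$. In a run, set $k=2^b$ and $W_{j_0}=[d]$. For $j=j_0,j_0-1,\dots,1$:

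- (a) Compute $D_j\subseteq W_j$ maximizing $Q(D)-4^ja|D|$, and add it to $\mathcal C$. If $|D_j|>k$, stop the run.
- (b) Set $E_j=\emptyset$. As long as $\mathrm{Find}\big(W_j\setminus(D_j\cup E_j),\,k,\,4^{-j-1}a,\,4^{2j+1}\big)$ returns a set $T$, replace $E_j$ by $E_j\cup T$ and add the new $E_j$ to $\mathcal C$.
- (c) Set $W_{j-1}=D_j\cup E_j$.

If the run was not stopped, add to $\mathcal C$ a set $D_0\subseteq W_0$ maximizing $Q(D)-a|D|/8$.

**Step 3 (Ranking).** For each $b$, let $T_b$ maximize $Q$ among the members of $\mathcal C$ of volume at most $2^b$. Output the ranking of Lemma 5(ii).

**Theorem 8 (Sublogarithmic ratio).** There is a universal constant $C$ such that, with $\kappa_d=C\log d/\log\log d$, Algorithm 1 runs in polynomial time and returns a ranking with

$$
F_U(\widehat\sigma)\ge\kappa_d^{-1}\max_\sigma F_U(\sigma).
$$

If it is applied to admissible estimates $\widehat U(x)$, the resulting ranker satisfies

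$$
\mathrm{MAP}(\widehat\sigma)\ge\kappa_d^{-1}\,\mathrm{MAP}^*-2\sqrt{H_d}\;\mathbb E\|\widehat U(X)-U(X)\|_F .
$$

## 4 Computational limits

### 4.1 Optimality of sorting

The Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010) is stated in Appendix A.

**Theorem 9 (Approximation threshold).** Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every fixed $s\ge2$ and $\kappa<(s+1)/2$, no polynomial-time decoder has ratio $\kappa$ on the distributions with $|Y|=s$ almost surely. Consequently, no polynomial-time decoder has a constant ratio on all distributions.

The reduction starts from the partition form of SSEH, which has been used for graph layout problems (Raghavendra et al., 2012; Wu et al., 2014). A label set consists of $s$ random neighbors of a random vertex, as in reductions for vertex expansion (Louis et al., 2013).

The difficulty specific to MAP is that (3) collects value from about $\log d$ dyadic volumes. SSEH supplies a gap at only a constant number of them and says nothing about very small sets. We address the first point by combining logarithmically many copies of the graph, enlarged by geometrically increasing factors. The copies compete for the same positions, so their contributions from small sets do not accumulate, while the gap appears at nearly every volume. We address the second point by calling the decoder repeatedly and deleting each small dense set that it reveals.

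The threshold also governs learning from samples. For the lower bound, it suffices to consider a constant query $X$.

**Corollary 10 (Polynomial-time learning).** Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $s\ge2$ and $\kappa\ge1$. Consider randomized learners that receive $d$, $\varepsilon$ and independent samples of $Y$, and output a ranking in time polynomial in $d$ and $1/\varepsilon$. There is such a learner with

$$
\mathbb E\,\mathrm{MAP}(\widehat\sigma)\ge\kappa^{-1}\mathrm{MAP}^*-\varepsilon
$$

for all distributions with $|Y|\le s$ if and only if $\kappa\ge(s+1)/2$.

Thus, for fixed $s$, no choice of surrogate loss or prediction dimension improves the worst-case ratio of sorting, as long as training and decoding take polynomial time.

By Lemma 5, a $\kappa$-approximation for the weighted densest-$k$-subgraph problem, with loops allowed, gives a MAP decoder with ratio $8\kappa$. Removing SSEH from Theorem 9 would therefore also prove that this problem is NP-hard to approximate within every constant.

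### 4.2 Related metrics

Let $0\le c_1\le\dots\le c_s$ be rational with $c_s>0$, and let $\bar c=(c_1+\dots+c_s)/s$. For $1\le m=|Y|\le s$, define

$$
\mathrm{AP}_c(\sigma,Y)=\frac1m\sum_{\ell=1}^m\frac{c_\ell}{r_\ell}.
$$

Ratios are defined as in Definition 2, with $\mathbb E\,\mathrm{AP}_c$ in place of $F_U$.

**Theorem 11.** Fix $s\ge2$ and $c$ as above.

(i) If $c_1>0$, sorting by $u$ has ratio $\bar c/c_1$ on the distributions with $|Y|\le s$.

(ii) Assume SSEH and $\mathrm P\ne\mathrm{NP}$. If $\kappa\geq 1$ and $\kappa c_1<\bar c$, then no polynomial-time decoder has ratio $\kappa$ on the distributions with $|Y|=s$.

Theorem 9 is the case $c_\ell=\ell$. For $|Y|=s$, the choice $c=(0,\dots,0,s^2)$ gives $s/r_s$, the precision at full recall. Under the same assumptions, this metric has no constant ratio even for $s=2$.

## 5 Conclusions and future work

**Summary.** With at most $s$ relevant items per query, the Bayes ranker can outperform sorting by a factor of $(s+1)/2$ and no more. Under SSEH, no efficient method can guarantee a better factor for any fixed $s$. When the number of relevant items is unrestricted, pairwise information does help: it reduces the ratio from $\Omega(\log d)$ for sorting to $O(\log d/\log\log d)$.

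**Limitations and future work.** (i) The lower bounds are conditional on SSEH. (ii) They concern relative error, and the hard instances have small Bayes MAP. They do not preclude a small constant additive error. (iii) For unrestricted label sets, the growth of the best ratio between $\omega(1)$ and $O(\log d/\log\log d)$ remains undetermined. (iv) The constants in Theorem 8 are large, so its improvement is asymptotic.

## Appendix A. Small-set expansion

A *weighted graph* is a symmetric rational probability distribution on ordered pairs $(z,v)$ of vertices. Let $\mu$ be its marginal, which we may assume positive on every vertex. A *random neighbor* of $z$ is drawn from the conditional law of $v$ given $z$. For a vertex set $T$, put $e(T)=\mathbb P(z\in T,\ v\in T)$. The *expansion* of $T$ is $1-e(T)/\mu(T)$.

**SSEH** (Raghavendra and Steurer, 2010). For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph: some set of measure $\delta$ has expansion at most $\eta$, or every set of measure $\delta$ has expansion at least $1-\eta$.

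Let $\Gamma_\varrho(m)$ be the probability that two standard Gaussians with correlation $\varrho$ both lie below their $m$-quantile. Gaussian hypercontractivity gives $\Gamma_\varrho(m)\le m^{2/(1+\varrho)}$ for $0\le\varrho<1$ (see O'Donnell, 2014). In particular, $\Gamma_\varrho(m)/m\to0$ as $m\to0$.

We use the main theorem of Raghavendra et al. (2012), in the form also used by Wu et al. (2014).

**Theorem 12 (Raghavendra, Steurer and Tulsiani).** Assume SSEH. For every sufficiently small $\xi>0$, every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph.

- **Yes.** The vertices have a partition $P_1,\dots,P_q$ with $\mu(P_p)=1/q$ and $e(P_p)\ge(1-2\xi)/q$ for all $p$.
- **No.** Every vertex set $T$ satisfies $e(T)\le\Gamma_{1-\xi/2}(\mu(T))+\gamma$.

## Appendix B. Technical proofs

### B.1 Proof of Lemma 1

Among the unordered pairs of relevant items, with repetition allowed, exactly $\ell$ have their later position equal to $r_\ell$. Hence

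$$
\sum_{\ell=1}^m\frac{\ell}{r_\ell}=\sum_{i\le j;\ i,j\in Y}\frac1{\max(\sigma(i),\sigma(j))}.
$$

Dividing by $|Y|$ and taking conditional expectations gives the first expression. The second follows from $1/r=\sum_{k\ge r}w_k$ and $Q(S)=\sum_{i\le j;\ i,j\in S}U_{ij}$. ∎

### B.2 Proof of Theorems 3 and 11(i)

The sequence $c_\ell$ is nondecreasing and $1/r_\ell$ is decreasing. For $m\le s$, Chebyshev's sum inequality gives

$$
c_1\sum_{\ell=1}^m\frac1{r_\ell}\le\sum_{\ell=1}^m\frac{c_\ell}{r_\ell}
\le\frac{c_1+\dots+c_m}{m}\sum_{\ell=1}^m\frac1{r_\ell}\le\bar c\sum_{\ell=1}^m\frac1{r_\ell}.
$$

Fix $x$ and put $\Lambda_u(\sigma)=\sum_iu_i/\sigma(i)$. Dividing by $m$ and taking expectations,

$$
c_1\Lambda_u(\sigma)\le\mathbb E[\mathrm{AP}_c(\sigma,Y)\mid X=x]\le\bar c\,\Lambda_u(\sigma). \tag{5}
$$

Sorting by $u$ maximizes $\Lambda_u$, which proves Theorem 11(i).

For Theorem 3, take $c_\ell=\ell$, so that $c_1=1$ and $\bar c=(s+1)/2$. Let $\sigma^*$ maximize $F_U$. The vectors $(1/\widehat\sigma(i))_i$ and $(1/\sigma^*(i))_i$ are nonnegative and have squared norms at most $\pi^2/6$. Their distance is therefore at most $\pi/\sqrt3$. Since $\Lambda_{\widehat u}(\widehat\sigma)\ge\Lambda_{\widehat u}(\sigma^*)$, (5) gives

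$$
F_U(\widehat\sigma)\ge\Lambda_u(\widehat\sigma)
\ge\Lambda_u(\sigma^*)-\frac{\pi}{\sqrt3}\|\widehat u-u\|_2
\ge\frac{2F_U(\sigma^*)}{s+1}-\frac{\pi}{\sqrt3}\|\widehat u-u\|_2 .
$$

Taking the expectation over $X$ finishes the proof. ∎

### B.3 Proof of Lemma 5

(i) The term $k=1$ in (3) is at most $\rho_0$. For $1\le b<L$, group the terms with $2^{b-1}<k\le2^b$. For $b=L$, group all terms with $k>2^{L-1}$. Group $b$ has total weight at most $2^{1-b}$, and $Q(S_k)\le2^b\rho_b$ within it.

(ii) If $k\ge2^{b+1}$, then $T_b\subseteq S_k$. The disjoint ranges $2^{b+1}\le k<2^{b+2}$ have total weights $2^{-b-2}$. The claim follows from (3) and the monotonicity of $Q$. ∎

### B.4 Proof of Lemma 6

For $S,T\subseteq W$, the Cauchy–Schwarz inequality for $V$ gives

$$
\mathbf 1_S^\top V\mathbf 1_T\le\sqrt{Q(S)Q(T)}\le R\sqrt{|S||T|}\le\frac\alpha4|S|+\frac{R^2}{\alpha}|T|. \tag{6}
$$

Build a network with a node for every entry $(i,j)\in W^2$, every row and every column. The source is joined to entry $(i,j)$ with capacity $V_{ij}$. This entry is joined to row $i$ and to column $j$ with infinite capacities. Each row is joined to the sink with capacity $\alpha/4$, and each column with capacity $R^2/\alpha$.

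Consider a finite cut whose source side contains the rows $S$ and the columns $T$. Only entries in $S\times T$ can lie on the source side. By (6), the capacity of the cut is at least $\sum_{i,j\in W}V_{ij}$. A maximum flow therefore saturates all source edges. It gives a decomposition $V=A+B$ on $W$ into nonnegative matrices, where $A$ has row sums at most $\alpha/4$ and $B$ has column sums at most $R^2/\alpha$.

Set $M_{ij}=\min(B_{ij},B_{ji})$. Then $M$ is symmetric, $0\le M_{ij}\le V_{ij}$, and the row sums of $M$ are at most $R^2/\alpha$. Moreover,

$$
V_{ij}-M_{ij}=\max(A_{ij},A_{ji})\le A_{ij}+A_{ji}.
$$

The sum of the right side over $S\times S$ is at most $\alpha|S|/2$. ∎

### B.5 Proof of Lemma 7

Apply Lemma 6 with $R=K\alpha$, and put $P=M/(K^2\alpha)$. This matrix is symmetric and nonnegative with row sums at most one, so it is a contraction in both $\ell_1$ and $\ell_2$. For every $i\in W$ and $0\le r<t$, the procedure computes

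$$
z=(P^r+P^{r+1})\mathbf 1_{\{i\}}
$$

and tests each nonempty level set $T_\tau=\{j:z_j^2\ge\tau\}$ for (4). It returns a set that passes, or makes the negative report if none does. This takes polynomial time.

Suppose that some $S\subseteq W$ has $|S|\le k$ and $Q(S)>\alpha|S|$. We show that a level set passes.

**A concentrated vector.** Put $\theta=1/(2K^2)$. By Lemma 6, $\mathbf 1_S^\top P\mathbf 1_S\ge\theta|S|$, so the principal submatrix $P_S$ has an eigenvalue at least $\theta$. Since $P$ is nonnegative,

$$
\sum_{i\in S}\|P^t\mathbf 1_{\{i\}}\|_2^2=\sum_{i\in S}(P^{2t})_{ii}\ge\operatorname{tr}(P_S^{2t})\ge\theta^{2t}.
$$

Choose $i$ with $\|P^t\mathbf 1_{\{i\}}\|_2^2\ge\theta^{2t}/|S|$. The $t$ successive ratios of squared norms have product at least $\theta^{2t}/d$. Hence, for some $r<t$, the vector $y=P^r\mathbf 1_{\{i\}}$ satisfies

$$
\|Py\|_2^2\ge\lambda\|y\|_2^2,\qquad\lambda:=\theta^2d^{-1/t}.
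$$

For $z=y+Py$, we have $\|z\|_1\le2$ and $\theta^{2t}/k\le\|y\|_2^2\le\|z\|_2^2\le4\|y\|_2^2$. By nonnegativity,

$$
z^\top Pz\ge2\|Py\|_2^2\ge\lambda\|z\|_2^2/2 .
$$

**Rounding.** Write $p(T)=\mathbf 1_T^\top P\mathbf 1_T$, so that $p(T)\le|T|$. We have $\sum_{j,j'}P_{jj'}\max(z_j,z_{j'})^2\le2\|z\|_2^2$. The Cauchy–Schwarz inequality then gives

$$
\int_0^\infty p(T_\tau)\,d\tau=\sum_{j,j'}P_{jj'}\min(z_j,z_{j'})^2
\ge\frac{(z^\top Pz)^2}{2\|z\|_2^2}\ge\frac{\lambda^2}{8}\|z\|_2^2 .
$$

Define $\tau_0$ by $\sqrt{\tau_0}=\lambda^2\|z\|_2^2/32$. The integral over $[0,\tau_0]$ is at most

$$
\sum_j\min(z_j^2,\tau_0)\le\sqrt{\tau_0}\,\|z\|_1\le\lambda^2\|z\|_2^2/16.
$$

Since $\int_0^\infty|T_\tau|\,d\tau=\|z\|_2^2$, some $\tau\ge\tau_0$ gives a nonempty $T=T_\tau$ with $p(T)\ge\lambda^2|T|/16$.

The choice of $t$ ensures $d^{2/t}\le L^{1/4}$ and $t\ge\max(8,\log L)$. Therefore

$$
Q(T)\ge K^2\alpha\,p(T)\ge\frac{\alpha\theta^4|T|}{16L^{1/4}}=\frac{\alpha|T|}{(2K)^8L^{1/4}},
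$$

and

$$
|T|\le\frac{2}{\sqrt{\tau_0}}\le64kL^{1/4}(2K^2)^{2t+4}
=4^{1-t}L^{1/4}\,k\,(2K)^{4t+8}\le k(2K)^{5t}.
$$

Thus $T$ satisfies (4). ∎

### B.6 Proof of Theorem 8

For $S\subseteq W_j\setminus D_j$, (2) and the optimality of $D_j$ give

$$
Q(S)\le Q(S\cup D_j)-Q(D_j)\le4^ja|S|.
$$

Every call of Find thus satisfies the hypothesis of Lemma 7. Each successful call removes at least one item, so the algorithm runs in polynomial time.

Put $\varphi_b=2^{-b}Q(T_b)$ and $\Phi=\sum_{b=0}^L\varphi_b$. By Lemma 5, it suffices to prove that $\sum_b\rho_b=O(t)\,\Phi$. Since $\mathcal C$ contains a densest set, $\Phi\ge\rho/2$, and hence $\sum_b\rho_b\le2(L+1)\Phi$. This handles bounded $L$, so we may assume that $(8\log L)^{31}\le L^{1/4}$.

At stage $j\ge1$ we have $2K\le2^{7j}$ and $\alpha\ge2^{-4j}a$. Also $4^j\le8\log L$ and $a\ge\rho/(2\log L)$. By (4), every set $T$ returned at this stage satisfies

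$$
|T|\le m_j:=k\,2^{35tj},\qquad
\frac{Q(T)}{|T|}\ge\frac{a}{2^{60j}L^{1/4}}\ge\frac{\rho}{\sqrt L}. \tag{7}
$$

By (2), every intermediate value of $E_j$ has density at least $\rho/\sqrt L$ as well.

**Case 1: in some run and stage, the final set $E_j$ has $|E_j|>2^tm_j$.** There are $t$ integers $b'$ with $2m_j\le2^{b'}\le2^tm_j$, and all are at most $L$. For each of them, the last intermediate value of $E_j$ with volume at most $2^{b'}$ has volume greater than $2^{b'}-m_j\ge2^{b'-1}$. Thus $\varphi_{b'}\ge\rho/(2\sqrt L)$, and

$$
\sum_b\rho_b\le(L+1)\rho\le\frac{2(L+1)\sqrt L}{t}\,\Phi=O(t)\,\Phi .
$$

**Case 2: $|E_j|\le2^tm_j$ in every run and stage.** Whenever $W_j$ is constructed in step (c), it then satisfies

$$
|W_j|\le k+2^tm_{j+1}\le k\,2^{37t(j+1)}. \tag{8}
$$

The indices with $\rho_b<\rho/\log L$ contribute at most $(L+1)\rho/\log L\le t\Phi$ to $\sum_b\rho_b$. For every other $b$, we claim that there are $j\ge0$ and $b'\le L$ with

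$$
0\le b'-b\le37t(j+1),\qquad\rho_b\le32\cdot4^{-j}\varphi_{b'} . \tag{9}
$$

Consider the run with this $b$ and with $a\le\rho_b<2a$. It does not stop at stage $j_0$, because $4^{j_0}a>\rho$ forces $D_{j_0}=\emptyset$.

Suppose that it stops at a stage $j<j_0$. Then $|D_j|>k$ and $Q(D_j)\ge4^ja|D_j|$. For $b'=\lceil\log|D_j|\rceil$, we obtain $\varphi_{b'}\ge4^ja/2\ge4^j\rho_b/4$. Together with (8), this gives (9).

Suppose instead that it does not stop. Choose $S$ with $|S|\le k$ and $Q(S)=k\rho_b\ge ak$. The last call of Find at stage $j$ certifies that

$$
Q\big(S\cap(W_j\setminus W_{j-1})\big)\le4^{-j-1}ak .
$$

These intersections and $S\cap W_0$ partition $S$. By the second inequality in (2),

$$
\sqrt{Q(S\cap W_0)}\ge\sqrt{ak}\Big(1-\sum_{j\ge1}2^{-j-1}\Big)=\frac{\sqrt{ak}}2 .
$$

The optimality of $D_0$ now gives $Q(D_0)-a|D_0|/8\ge ak/4-ak/8$, that is, $Q(D_0)\ge a(k+|D_0|)/8$. For $b'=\lceil\log\max(k,|D_0|)\rceil$, we obtain $\varphi_{b'}\ge a/16\ge\rho_b/32$. By (8), claim (9) holds with $j=0$.

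A given pair $(j,b')$ occurs in (9) for at most $38t(j+1)$ values of $b$. Therefore

$$
\sum_b\rho_b\le t\Phi+32\cdot38\,t\,\Phi\sum_{j\ge0}(j+1)4^{-j}\le2200\,t\,\Phi .
$$

This proves the ratio.

**Estimated matrices.** By (3), $F_U(\sigma)$ is the Frobenius inner product of $U$ with the matrix whose diagonal entries are $1/\sigma(i)$ and whose other entries are $1/(2\max(\sigma(i),\sigma(j)))$. The squared norm of this matrix is $\sum_{r=1}^d(r+1)/(2r^2)\le H_d$. Hence

$$
|F_{\widehat U}(\sigma)-F_U(\sigma)|\le\sqrt{H_d}\,\|\widehat U-U\|_F
$$

for every $\sigma$. Apply this bound to $\widehat\sigma$ and to a maximizer of $F_U$, use the ratio for $\widehat U$, and take the expectation over $X$. (If $\widehat U=0$, any ranking may be output.) ∎

### B.7 Proof of Theorems 9 and 11(ii)

It suffices to prove Theorem 11(ii). Suppose that a polynomial-time decoder has ratio $\kappa$ on the distributions with $|Y|=s$, where $\kappa c_1<\bar c$. We use it to solve the problem in Theorem 12.

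**Constants.** Choose a rational $\eta\in(0,1)$ such that

$$
\kappa(c_1+sc_s\eta)<(1-\eta)\bar c .
$$

Choose $0<\xi\le\eta/(4s)$ small enough for Theorem 12. Choose a rational $0<\beta\le\eta/(2s+2)$ such that $\Gamma_{1-\xi/2}(m)\le\eta^2m/64$ for all $m\le2\beta$. Put $\gamma=\eta^2\beta/64$ and $m_0=\beta\eta/8$. In the No case,

$$
\beta\le\mu(T)\le2\beta\quad\Longrightarrow\quad e(T)\le\frac{\eta^2}{32}\,\mu(T). \tag{10}
$$

None of these constants depends on $q$. We can therefore take $q\geq 5$ so large that

$$
(1-\eta)\,\bar c\,\ln(q/4)>\kappa Z,
\qquad
Z:=(c_1+sc_s\eta)(1+\ln q)+sc_s\Big(1+\ln\frac s{m_0}\Big). \tag{11}
$$

**The ranking instances.** Let the graph have $N$ vertices. Put

$$
J=\lceil1+\ln(4sN)\rceil,\qquad D_j=Nq^j,\qquad n_j(v)=\lceil\mu(v)D_j\rceil .
$$

The items are the tuples $(j,a,v,h)$, where $j\in[J]$ is a *level*, $a\in[s]$ is a *slot*, $v$ is a vertex and $h\in[n_j(v)]$. Their number satisfies

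$$
d\le\sum_{j=1}^Js(D_j+N)\le4sNq^J,
\qquad\text{so}\qquad1+\ln d\le J(1+\ln q). \tag{12}
$$

Since $q$ and $s$ are constants, $d$ is polynomial in $N$.

Let $R$ be a vertex set with $\mu(R)<\beta$. At level $j$, perform the following experiment.

1. Draw $z\sim\mu$ and independent random neighbors $v_1,\dots,v_s$ of $z$.
2. Discard the outcome if any of $z,v_1,\dots,v_s$ lies in $R$.
3. Otherwise, draw independent uniform $h_a\in[n_j(v_a)]$ and output $Y=\{(j,a,v_a,h_a):a\in[s]\}$.

Let $\nu_{R,j}$ be the resulting subprobability measure, and let $\nu_R=\sum_jD_j\nu_{R,j}$. The measure $\nu_R$ is supported on sets of exactly $s$ items. It has positive mass because $(s+1)\beta<1$, and it can be listed in polynomial time. Define

$$
\mathrm{Val}_R(\sigma)=\sum_Y\nu_R(Y)\sum_{\ell=1}^s\frac{c_\ell}{r_\ell}.
$$

This is a fixed positive multiple of the expected $\mathrm{AP}_c$ under the normalization of $\nu_R$. The decoder therefore maximizes $\mathrm{Val}_R$ within a factor $\kappa$.

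**Claim A.** *In the Yes case, $\max_\sigma\mathrm{Val}_R(\sigma)\ge J(1-\eta)\bar c\ln(q/4)$ whenever $\mu(R)<\beta$.*

Let $\alpha_p$ be the probability that $z,v_1,\dots,v_s$ all lie in $P_p\setminus R$. A random neighbor lies in a different part from $z$ with probability at most $2\xi$, and each sampled vertex has law $\mu$. By the union bound,

$$
\sum_p\alpha_p\ge1-2s\xi-(s+1)\beta\ge1-\eta.
$$

Number the parts so that $\alpha_1\ge\dots\ge\alpha_q$. Rank the items by increasing level, and within a level by the index of the part containing their vertex. Every item of level $j$ and part $p$ then has position at most

$$
\sum_{j'=1}^{j-1}s(D_{j'}+N)+s\Big(\frac{pD_j}{q}+N\Big)\le sD_{j-1}(p+3),
$$

where we used $\sum_{j'<j}D_{j'}\le2D_{j-1}$ and $jN\le D_{j-1}$. The outcomes at level $j$ counted by $\alpha_p$ have total weight $D_j\alpha_p$. Each of them has $\sum_\ell c_\ell/r_\ell\ge\bar c/(D_{j-1}(p+3))$. By Chebyshev's sum inequality,

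$$
\mathrm{Val}_R(\sigma)\ge J\bar c\sum_{p=1}^q\frac{q\alpha_p}{p+3}
\ge J\bar c\Big(\sum_p\alpha_p\Big)\sum_{p=1}^q\frac1{p+3}
\ge J(1-\eta)\bar c\ln(q/4).
$$

This proves Claim A.

**Witnesses.** Now let the graph and the ranking $\sigma$ be arbitrary. For $k\ge1$, $j\in[J]$ and $a\in[s]$, define two functions from the vertices to $[0,1]$:

$$
f_{kja}(v)=\mathbf 1(v\notin R)\,\frac{|\{h:(j,a,v,h)\in S_k\}|}{n_j(v)},
\qquad
g_{kja}(z)=\mathbf 1(z\notin R)\,\mathbb E[f_{kja}(v)\mid z].
$$

Put $m_{kja}=\mathbb E_\mu f_{kja}$. Then $\mathbb E_\mu g_{kja}^2\le\mathbb E_\mu g_{kja}\le m_{kja}$. Since $D_j\mu(v)\le n_j(v)$,

$$
\sum_{j,a}D_jm_{kja}\le|S_k|=\min(k,d). \tag{13}
$$

Call $(k,j,a)$ a *witness* if

$$
m_{kja}\le m_0\qquad\text{and}\qquad\mathbb E_\mu g_{kja}^2>\eta\,m_{kja}.
$$

Only $k\le d$ needs to be checked, so a witness can be found in polynomial time if one exists.

**Claim B.** *If $\sigma$ has no witness, then $\mathrm{Val}_R(\sigma)\le JZ$.*

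For $0\le n\le s$, we have $c_1+\dots+c_n\le c_1n+c_s\binom n2$. Using $1/r=\sum_{k\ge r}w_k$,

$$
\sum_{\ell=1}^s\frac{c_\ell}{r_\ell}\le\sum_{k\ge1}w_k\Big[c_1|Y\cap S_k|+c_s\binom{|Y\cap S_k|}2\Big].
$$

Under $\nu_{R,j}$, the integral of $|Y\cap S_k|$ is at most $\sum_am_{kja}$. The slots are sampled independently given $z$, and discarding outcomes only lowers the integral. Hence the integral of $\binom{|Y\cap S_k|}2$ is at most

$$
\sum_{a<a'}\mathbb E_\mu[g_{kja}g_{kja'}]\le s\sum_a\mathbb E_\mu g_{kja}^2
\le s\sum_am_{kja}\big(\eta+\mathbf 1(m_{kja}>m_0)\big).
$$

The last step uses the absence of witnesses. By (13), $m_{kja}>m_0$ implies $k>m_0D_j$. Also $\sum_aD_jm_{kja}\le\min(k,sD_j)$. Combining these bounds with (13),

$$
\mathrm{Val}_R(\sigma)\le(c_1+sc_s\eta)\sum_{k\ge1}w_k\min(k,d)
+sc_s\sum_{j=1}^J\ \sum_{k>m_0D_j}w_k\min(k,sD_j).
$$

Since $w_k=\int_k^{k+1}y^{-2}\,dy$, all real numbers $0<A\le B$ satisfy

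$$
\sum_{k\ge A}w_k\min(k,B)\le\int_A^\infty\frac{\min(y,B)}{y^2}\,dy=1+\ln\frac BA .
$$

The first sum over $k$ is thus at most $1+\ln d$, and each inner sum in the second term is at most $1+\ln(s/m_0)$. Claim B follows from (12).

**Claim C.** *From a witness one can compute a nonempty vertex set $T$, disjoint from $R$, with $\mu(T)\le\beta$ and $e(T)\ge\eta^2\mu(T)/16$.*

Drop the subscripts, and let $T=\{f\ge\eta/4\}\cup\{g\ge\eta/4\}$. This set is disjoint from $R$. By Markov's inequality, $\mu(T)\le8m/\eta\le\beta$. For every pair of vertices,

$$
g(z)f(v)\le\mathbf 1(z\in T,\ v\in T)+\frac\eta4\big(f(v)+g(z)\big).
$$

For a random edge $(z,v)$, the left side has mean $\mathbb E_\mu g^2>\eta m$. The right side has mean at most $e(T)+\eta m/2$. Hence

$$
e(T)>\eta m/2\ge\eta^2\mu(T)/16.
$$

In particular $T\neq\emptyset$, which proves Claim C.

**The reduction.** Start with $R=\emptyset$. While $\mu(R)<\beta$, run the decoder on the normalization of $\nu_R$. If its ranking has no witness, answer No. Otherwise, add the set $T$ of Claim C to $R$. If $\mu(R)$ reaches $\beta$, answer Yes. There are at most $N$ iterations, so the running time is polynomial.

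In the Yes case, Claim A and (11) show that every returned ranking has $\mathrm{Val}_R>JZ$. By Claim B it has a witness, so the answer is Yes.

In the No case, suppose that the answer were Yes. The final set $R$ would satisfy $\beta\le\mu(R)<2\beta$. It is a disjoint union of sets from Claim C, so

$$
e(R)\ge\sum_Te(T)\ge\eta^2\mu(R)/16.
$$

This contradicts (10), so the answer is No.

The reduction thus solves the problem of Theorem 12 in polynomial time, which gives $\mathrm P=\mathrm{NP}$. The last assertion of Theorem 9 follows by taking $s>2\kappa$. ∎

### B.8 Proof of Corollary 10

Suppose that $\kappa\ge(s+1)/2$. Let $\widehat u$ be the mean of $\mathbf 1_Y/|Y|$ over $n=\lceil4/\varepsilon^2\rceil$ samples. These vectors have norm at most one, so $\mathbb E\|\widehat u-u\|_2\le n^{-1/2}$. Theorem 3 gives the required guarantee.

Conversely, suppose that a learner exists with $\kappa<(s+1)/2$. Choose $\kappa'$ with $\kappa<\kappa'<(s+1)/2$, and a rational $0<\Delta\le1/\kappa-1/\kappa'$. Given an explicit distribution with $|Y|=s$, run the learner on samples from it with $\varepsilon=\Delta/(2d)$. Since $\mathrm{MAP}^*\ge1/d$, the random variable $\mathrm{MAP}(\widehat\sigma)/\mathrm{MAP}^*\in[0,1]$ has mean at least $1/\kappa'+\Delta/2$. It is therefore at least $1/\kappa'$ with probability at least $\Delta/2$.

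The MAP of a ranking can be evaluated exactly on an explicit distribution. In each iteration of the reduction in Section B.7, repeat the learner $\lceil(2/\Delta)\ln(10N)\rceil$ times and keep the best ranking. With probability at least $9/10$, all of the at most $N$ iterations achieve ratio $\kappa'$. Exact sampling takes expected polynomial time and can be truncated at a small additional probability of failure. The problem of Theorem 12 then has a bounded-error polynomial-time algorithm, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
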